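\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\bf Speed Limits for Exact Linear Broadcast Gossip\\ with Companion Variables on Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Rabbat showed that one companion variable per node lets broadcast gossip reach the exact average. On a torus of side $N$, their expected iteration relaxes in order $N^2$ broadcasts per node if its gain is tuned to $N$, and in order $N^4$ if the gain is fixed. We study how far these rates can be improved with $q$ companion variables and arbitrary real weights. We consider linear, time-invariant rules that are the same at every node and that converge in mean square to a deterministic consensus whatever the initial companions are. Suppose first that a receiver treats all its neighbors alike. Then no number of companions improves on $N^4$ without tuning, and with tuning, three companions are necessary and sufficient to improve on $N^2$. If a receiver knows the direction of the sender, the optimal time constant without tuning is of order $N^{4D/(D+\min\{q,D\})}$ in dimension $D$. Thus it takes exactly $D$ companions to match pairwise gossip. With directions, tuning and one companion, the optimum is of order $N^{2D/(D+1)}$, and the Wu--Rabbat updates attain it with nonreversible weights. All rates are in the mean-squared sense.
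\end{abstract}

\section{Introduction}

In broadcast gossip, one node at a time transmits and all of its neighbors update. No replies are needed, which suits wireless networks. The drawback is that the sender does not learn how the receivers have changed their values, so the basic algorithm~\cite{AY09} loses the average. Wu and Rabbat~\cite{WR12} analyzed a family of algorithms in which a companion variable records these changes and passes them on. They proved mean-square convergence to the average when a gain $\epsilon$ is small enough.

They also computed the spectrum of the expected iteration for one choice of weights~\cite[Lemma~7 and Theorem~3]{WR12}. On a regular graph with spectral gap $\xi_2$, the best gain is $\xi_2/2$, and the time constant is then $2/\xi_2$ broadcasts per node. With a gain chosen in advance, their formula gives about $\epsilon/\xi_2^2$ when $\xi_2$ is small. For comparison, pairwise gossip achieves order $1/\xi_2$ with no tuning and no extra memory~\cite{BO06}. Synchronous averaging achieves order $1/\sqrt{\xi_2}$ with tuning and one extra variable~\cite{OR10}.

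This article asks whether these two quadratic losses come from the particular weights or from the requirement of exactness. For receivers that treat all neighbors alike, they come from exactness. We then determine how much of each loss can be recovered with more companions or with a sense of direction.

\subsection{Related Work}

Companion variables were proposed for broadcast gossip by Franceschelli et al.~\cite{FR11}. Cai and Ishii~\cite{CA12} analyzed them for synchronous and single-edge updates. Silvestre et al.~\cite{SI19} prove convergence of related randomized algorithms and optimize their parameters. These works and~\cite{WR12} study specific families of algorithms. We know of no earlier lower bound on the convergence time of exact broadcast gossip in terms of the number of companions.

Olshevsky and Tsitsiklis~\cite{OT10} prove a quadratic lower bound for synchronous averaging with one number per node. Tegling et al.~\cite{TE17,TE22} establish limitations of fixed local controllers on large networks, using Fourier analysis in the case of tori. Our bounds also use Fourier analysis, but they rest on a constraint that arises from one-way asynchronous updates.

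Our constructions draw on two known ways to accelerate averaging. The first is momentum~\cite{CS06,OR10}. Even et al.~\cite{EV21} made it work for asynchronous pairwise gossip among nodes that share a clock. The second is nonreversibility~\cite{DH00,LI07}. Chatterjee~\cite{CH23} showed that the smallest nonzero singular value of the generator of a Markov chain governs its empirical averages. He also found the exponent $2D/(D+1)$ for this quantity on tori, by Diophantine approximation. Lemma~\ref{lem:dioph} below extends that calculation from one linear form to several by classical methods~\cite{SC80}. The cross terms in our Lyapunov functions are a standard device of hypocoercivity~\cite{VI09}.

\subsection{Contributions and Paper Organization}

Section~\ref{sec:framework} defines the rules that we study. They are linear, time-invariant and the same at every node. A rule is \emph{exact} if it computes the average when the companions start at zero, and still reaches a deterministic consensus when they do not. It is \emph{blind} if receivers ignore which neighbor is transmitting. It is \emph{fixed} if it does not depend on the size of the network, and \emph{tuned} if it may. Table~\ref{tab:main} lists our results for tori.

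\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & blind rules & all rules \\ \hline
fixed, any $q\ge1$ & $N^4$ & $N^{4D/(D+\min\{q,D\})}$ \\
tuned, $q=1$ & $N^2$ & $N^{2D/(D+1)}$ \\
tuned, $q=2$ & $N^2$ & open for $D\ge2$ \\
tuned, $q\ge3$, $D\ge3$ & $N$ & $N$
\end{tabular}
\caption{Optimal mean-square time constant of exact rules with $q$ companions on $(\Z/N\Z)^D$, in broadcasts per node and up to constant factors. For tuned blind rules with $q\ge3$ and $D=1,2$, the lower bound is $N$ and our upper bounds are $N^{3/2}$ and $N\sqrt{\log N}$, respectively.}
\label{tab:main}
\end{table}

Section~\ref{sec:structure} gives a normal form for exact rules, on which the lower bounds are built. Section~\ref{sec:fixed} proves the first row of the table. Its blind entry holds on regular graphs in general, in the form $\xi_2^{-2}$. Section~\ref{sec:tuned} proves the lower bounds for tuned rules, with no assumption on the size or sign of their coefficients.

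Section~\ref{sec:one} returns to the updates of~\cite{WR12}. On an undirected graph, take any doubly stochastic companion weights $B$ with entries at most $3/4$. We choose the other parameters so that the mean-square rate is at least a constant times the smallest nonzero singular value of $I-B$. On the two-dimensional torus with $n$ nodes, this lowers the total number of broadcasts per time constant from order $n^2$ to order $n^{5/3}$. Section~\ref{sec:three} gives the accelerated blind rule with three companions, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, $e_k$ for a canonical vector, and $\one$ for the all-ones vector. The Moore--Penrose inverse of $M$ is $M^+$, and $\Pi=I-\frac1n\one\one^T$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on the number of nodes. The sine of a vector is taken entrywise.

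\section{Framework for Rules with Several Companion Variables} \label{sec:framework}

\subsection{Network Model}

The network is a connected, undirected, simple graph on $n$ nodes. Except in Section~\ref{sec:one}, it is regular of degree $\delta\ge2$. Its normalized Laplacian is given by $(Lx)_j=\frac1\delta\sum_{k\sim j}(x_j-x_k)$ and has eigenvalues $0=\xi_1<\xi_2\le\dots\le\xi_n\le2$.

The torus has node set $(\Z/N\Z)^D$ with $N\ge3$. The neighbors of $k$ are the nodes $k+u$, where $u$ runs over the $\delta=2D$ signed coordinate vectors. Its frequencies form the set $\calF=\frac{2\pi}{N}\Z^D\cap(-\pi,\pi]^D$. The function $j\mapsto e^{\ii\theta\cdot j}$ is an eigenvector of $L$ with eigenvalue
\[
\xi(\theta)=\frac1D\sum_{i=1}^D(1-\cos\theta_i)\asymp\|\theta\|^2 .
\]
In particular, $\xi_2\asymp N^{-2}$.

\subsection{Broadcast Gossip Updates}

Node $i$ holds $s_i=(x_i,y_i)$, where $x_i\in\R$ is its estimate and $y_i\in\R^q$ contains its companions. At each iteration, an independent, uniformly random node $k$ broadcasts. A \emph{rule} on the torus is a list of real matrices $T,R_u,P_u$ of order $q+1$. It prescribes the simultaneous updates
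\begin{equation}\label{eq:rule}
s_k\leftarrow Ts_k,\qquad s_{k+u}\leftarrow R_us_{k+u}+P_us_k ,
\end{equation}
and leaves all other nodes unchanged. We denote this map by $W_k$. The rule is \emph{blind} if $R_u$ and $P_u$ do not depend on $u$. A blind rule can be run on any graph of degree $\delta$.

The updates of~\cite{WR12} have $q=1$. The sender sets $y_k\leftarrow0$, and each receiver $j$ sets
\begin{equation}\label{eq:wr}
\begin{aligned}
x_j&\leftarrow x_j+a_{j,k}(x_k-x_j)+\epsilon d_j^{(k)}y_j,\\
y_j&\leftarrow y_j-a_{j,k}(x_k-x_j)-\epsilon d_j^{(k)}y_j+b_{j,k}y_k .
\end{aligned}
\end{equation}
The weights tested there depend only on degrees and on $\epsilon$, so on regular graphs they give blind rules.

\subsection{Exactness and the Time Constant}

Let $s^*$ be the state with $x=\one$ and $y=0$.

\begin{definition}\label{def:exact}
A rule is \emph{exact} on a graph if there is a vector $w$, whose $x$-part is $\frac1n\one$, such that for every initial state $s(0)$ the error $m(t)=s(t)-(w^Ts(0))s^*$ satisfies $\E\|m(t)\|^2\to0$.
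\end{definition}

When $y(0)=0$, the limit is the average. The spectral condition verified in~\cite[Proposition~3]{WR12} shows that the unbiased algorithms there are exact in this sense for small $\epsilon$.

For an exact rule, the product of the update matrices converges in mean square to $J=s^*w^T$. Conditioning on the first or the last sender gives $JW_k=J=W_kJ$. Hence
\begin{equation}\label{eq:invariants}
W_ks^*=s^*,\qquad w^TW_k=w^T\qquad\text{for all }k,
\end{equation}
and the error evolves by the same updates within $\calX=\{s:w^Ts=0\}$. Its second moments obey a linear recursion, so they decay geometrically. Define
\[
\rho=\sup_{s(0)}\limsup_{t\to\infty}\big(\E\|m(t)\|^2\big)^{1/(2t)}<1,\qquad \gamma=n(1-\rho),\qquad \tau=1/\gamma .
\]
We call $\tau$ the \emph{time constant}. It is measured in broadcasts per node.

Put $H=\sum_k(I-W_k)$, so that the expected update is $I-H/n$. We call $\dot s=-Hs$ the \emph{mean flow}. For a quadratic form $V$, let
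\begin{equation}\label{eq:drift}
\calD V(s)=\sum_k\big(V(W_ks)-V(s)\big)=\dot V(s)+\sum_kV(W_ks-s),
\end{equation}
where $\dot V$ is the derivative along the mean flow.

\begin{lemma}\label{lem:lyap}
Suppose that \eqref{eq:invariants} holds for some $w$ with $x$-part $\frac1n\one$. If $V$ is positive definite on $\calX$ and $\calD V\le-\kappa V$ there, with $\kappa>0$, then the rule is exact and $\tau\le2/\kappa$.
\end{lemma}

\begin{proof}
We have $\E V(m(t))\le(1-\kappa/n)^tV(m(0))$, so $\rho\le1-\kappa/(2n)$.
\end{proof}

An unused companion can be reset to zero whenever its owner broadcasts. This replaces $\tau$ by at most $\max\{\tau,2\}$, so our upper bounds persist when $q$ is increased.

\section{Structure of Exact Rules} \label{sec:structure}

A trigonometric polynomial $\sum_vf_ve^{\ii\theta\cdot v}$ is said to have real coefficients if every $f_v$ is real.

\begin{proposition}\label{prop:form}
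Consider an exact rule on the torus. There is $\ell\in\R^q$ such that, in the variables $z_i=x_i+\ell^Ty_i$ and $y_i$, the matrix $H$ acts at frequency $\theta$ by
\begin{equation}\label{eq:symbol}
H(\theta)=\begin{bmatrix}0&b(\theta)^T\\-a(\theta)&K(\theta)\end{bmatrix},\qquad a(0)=b(0)=0 .
\end{equation}
Here $a,b,K$ are trigonometric polynomials of degree at most one with real coefficients. All eigenvalues of $K(0)$, and of $H(\theta)$ for $0\ne\theta\in\calF$, have real part at least $\gamma$.

For an exact blind rule on any regular graph, $H$ acts on the eigenspace of $L$ with eigenvalue $\xi$ by a real matrix
\begin{equation}\label{eq:blind}
H[\xi]=\begin{bmatrix}0&\xi b^T\\-\xi a&K_0+\xi K_1\end{bmatrix}.
\end{equation}
All eigenvalues of $K_0$, and of $H[\xi_i]$ for $i\ge2$, have real part at least $\gamma$.
\end{proposition}

\begin{proof}
By Jensen's inequality, each eigenvalue $\mu$ of $H$ on $\calX$ satisfies $|1-\mu/n|\le\rho$, so $\Re\mu\ge\gamma$. Thus $0$ is a simple eigenvalue of $H$, with eigenvector $s^*$.

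The states that are equal at all nodes form an invariant subspace of $H$, and so does its orthogonal complement. On the complement $H$ is invertible. Since $w^TH=0$, the vector $w$ is orthogonal to the complement. Hence $w^Ts=\frac1n\sum_iz_i$ for some $\ell$.

Write \eqref{eq:rule} in the variables $(z,y)$ and use \eqref{eq:invariants}. Conservation of $\sum_iz_i$, for a state supported on one receiver, shows that the first row of $R_u$ is $(1,0)$. Since $s^*$ is fixed, the first columns of $T$ and of $R_u+P_u$ equal $(1,0)^T$. In particular, the top left entry of $P_u$ is zero. Conservation for a state supported on the sender determines the first row of $T$. The updates therefore have the form
\begin{align*}
z_{k+u}&\leftarrow z_{k+u}+b_u^Ty_k,& y_{k+u}&\leftarrow a_u(z_{k+u}-z_k)+R'_uy_{k+u}+P'_uy_k,\\
z_k&\leftarrow z_k-\textstyle\sum_ub_u^Ty_k,& y_k&\leftarrow T'y_k .
\end{align*}
Summing over $k$ gives \eqref{eq:symbol}, with $a(\theta)=\sum_ua_u(1-e^{-\ii\theta\cdot u})$ and $b(\theta)=\sum_ub_u(1-e^{-\ii\theta\cdot u})$. For a blind rule the two off-diagonal blocks of $H$ are multiples of $L$, which gives \eqref{eq:blind}.
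\end{proof}

Thus $z$ can act on itself only through the companions. It is differenced once when they read it and again when they are paid out. In particular, no rule with $q=0$ is exact.

\begin{remark}\label{rem:init}
For $q=1$, it is enough to assume convergence from $y(0)=0$. Indeed, this already forces $W_ks^*=s^*$. By conditioning and linearity, it also gives convergence to a deterministic multiple of $s^*$ from every linear combination of reachable states. If some $R_u$ has a nonzero $(y,x)$ entry, these combinations are all states. Otherwise $W_ks^*=s^*$ shows that $y$ stays zero, and we would have an exact rule with $q=0$. For $q\ge2$, our lower bounds do not cover rules that work only when their companions are initialized consistently.
\end{remark}

\section{Rules with Fixed Parameters} \label{sec:fixed}

\begin{theorem}\label{thm:fixed}
Let $q\ge1$.
\begin{enumerate}
\item[(a)] For each degree $\delta$ and each blind rule, there is $c>0$ such that $\tau\ge c\,\xi_2^{-2}$ on every $\delta$-regular graph on which the rule is exact. One blind rule with a single companion is exact on every connected $\delta$-regular graph, with $\tau\le720\,\xi_2^{-2}$.
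\item[(b)] Fix $D$ and put $p=\min\{q,D\}$. For each rule with $q$ companions, there is $c>0$ such that $\tau\ge cN^{4D/(D+p)}$ on every torus on which the rule is exact. One rule with $q$ companions is exact for every $N\ge3$, with $\tau\le CN^{4D/(D+p)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof shows that each companion supplies ordinary diffusion in at most one direction. In the remaining directions, a long wave of frequency $\theta$ decays at rate $O(\|\theta\|^4)$. The exponent in (b) measures how well those directions can avoid the frequencies of the torus.
\end{remark}

\subsection{Background}

\begin{lemma}\label{lem:dioph}
Let $1\le p\le D$ and $\omega=N^{-2D/(D+p)}$. The following hold with constants that depend only on $D$.
\begin{enumerate}
\item[(i)] Let $U$ be a real matrix with $D$ columns and rank at most $p$. If $N\ge C$, there is a nonzero $\theta\in\calF$ with $\|\theta\|^2\le C\omega$ and $\|U\theta\|\le C\|U\|\omega$.
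\item[(ii)] There is a real $p\times D$ matrix $U$, independent of $N$, with $\|U\|\le1$ and $\xi(\theta)+\|U\sin\theta\|\ge c\omega$ for all nonzero $\theta\in\calF$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose a $p$-dimensional subspace containing the rows of $U$. Take the product of the ball of radius $C\omega$ in this subspace and the ball of radius $\sqrt\omega$ in its orthogonal complement. Its volume is a constant times $C^p\omega^{(D+p)/2}=C^pN^{-D}$. For large $C$ this exceeds $2^D(2\pi/N)^D$. By Minkowski's convex body theorem, the product contains a nonzero point of $\frac{2\pi}N\Z^D$. That point lies in $\calF$ for large $N$.

(ii) Take a totally real number field of degree $D$, with integral basis $\beta_1,\dots,\beta_D$ and real embeddings $\iota_1,\dots,\iota_D$. Let $U$ be a small multiple of the matrix $[\iota_i(\beta_j)]_{i\le p,\,j\le D}$. For nonzero $v\in\Z^D$, the norm $\prod_{i\le D}\iota_i(\sum_jv_j\beta_j)$ is a nonzero integer. Hence $\|Uv\|^p\|v\|^{D-p}\ge c$. For $\theta=2\pi v/N$ this gives
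\[
\big(\|U\theta\|+\|\theta\|^2\big)^{(D+p)/2}\ge\|U\theta\|^p\|\theta\|^{D-p}\ge cN^{-D}.
\]
Finally, $\|\theta\|^2$ and $\|\theta-\sin\theta\|$ are both at most $C\xi(\theta)$ on $[-\pi,\pi]^D$.
\end{proof}

\subsection{Proof of the Lower Bounds}

Suppose that the rule is exact on at least one torus. Then it has the form \eqref{eq:symbol} with $K(0)$ invertible. The simple eigenvalue $0$ of $H(0)$ extends to an analytic eigenvalue $\mu(\theta)$ near $\theta=0$. Eliminating $y$ from the eigenvector equation gives
\begin{equation}\label{eq:schur}
\mu(\theta)=b(\theta)^T\big(K(\theta)-\mu(\theta)I\big)^{-1}a(\theta).
\end{equation}
Write $b(\theta)=\ii U_1\theta+O(\|\theta\|^2)$ and $K(0)^{-1}a(\theta)=-\ii U_2\theta+O(\|\theta\|^2)$, where $U_1$ and $U_2$ are real $q\times D$ matrices. Since $H(-\theta)=\overline{H(\theta)}$, the function $\Re\mu$ is even and has no cubic term. Therefore
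\[
\Re\mu(\theta)=(U_1\theta)^T(U_2\theta)+O(\|\theta\|^4)\le\tfrac14\|(U_1+U_2)\theta\|^2+C\|\theta\|^4 .
\]
The matrix $U_1+U_2$ has rank at most $p$. For large $N$, Lemma~\ref{lem:dioph}(i) gives a nonzero frequency with $\gamma\le\Re\mu(\theta)\le C\omega^2$. The remaining values of $N$ only affect the constant. This proves the lower bound in (b).

For a blind rule, the same elimination in \eqref{eq:blind} gives an eigenvalue $O(\xi^2)$ as $\xi\to0$. All eigenvalues of $H[\xi]$ are bounded on $[0,2]$, so $\gamma\le C\xi_2^2$ for every value of $\xi_2$. This proves the lower bound in (a).

\subsection{Proof of the Upper Bounds}

For each ordered pair of neighbors, choose $g_{j,k}\in\R^q$ with $\|g_{j,k}\|\le1/\delta$. Define $G\colon\R^n\to\R^{nq}$ by $(Gx)_j=\sum_{k\sim j}g_{j,k}(x_j-x_k)$. Let $h=1/40$. When $k$ broadcasts, it and its neighbors $j$ set
\begin{equation}\label{eq:fixedrule}
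\begin{aligned}
x_k&\leftarrow x_k-\textstyle\sum_{j\sim k}g_{k,j}^Ty_k,&\qquad y_k&\leftarrow0,\\
x_j&\leftarrow x_j+g_{k,j}^Ty_k,& y_j&\leftarrow y_j+hg_{j,k}(x_j-x_k).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:fixed}
If $\|Gx\|^2\ge\lambda\|x\|^2$ for all $x\perp\one$, where $\lambda>0$, then \eqref{eq:fixedrule} is exact and $\tau\le720/\lambda$.
\end{proposition}

\begin{proof}
The updates fix $s^*$ and conserve $\one^Tx$, so $\calX=\{s:x\perp\one\}$. Let $\eta_k\in\R^{nq}$ collect the increments of the receivers' companions. By the Cauchy--Schwarz inequality $\|G\|\le2$, and
\[
\sum_k\eta_k=hGx,\qquad\sum_k\|\eta_k\|^2\le4h^2\|x\|^2 .
\]
Put $\tilde x=x-G^Ty$. A broadcast by $k$ changes $\tilde x$ by exactly $-G^T\eta_k$. Take
\[
V=\tilde x^T(G^TG)^+\tilde x+\|y\|^2 ,
\]
which is positive definite on $\calX$ and at most $9\|s\|^2/\lambda$. The matrix $G(G^TG)^+G^T$ is an orthogonal projection, and $\eta_k$ vanishes at node $k$. Hence
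\begin{align*}
\calD V&\le-2h\,\tilde x^Tx+2h\,y^TGx-\|y\|^2+2\textstyle\sum_k\|\eta_k\|^2\\
&\le-2h\|x\|^2+8h\|x\|\|y\|-\|y\|^2+8h^2\|x\|^2\\
&\le-(2h-40h^2)\|x\|^2-\tfrac12\|y\|^2\le-\|s\|^2/40 .
\end{align*}
Apply Lemma~\ref{lem:lyap} with $\kappa=\lambda/360$.
\end{proof}

For (a), take $q=1$ and $g_{j,k}=1/\delta$, so that $G=L$. For (b), take $U$ from Lemma~\ref{lem:dioph}(ii), add zero rows so that it has $q$ rows, and set $g_{k+u,k}=(e_1+Uu)/(2\delta)$. At frequency $\theta$, the operator $G$ is multiplication by
\[
\tfrac12\xi(\theta)e_1+\tfrac{\ii}{\delta}U\sin\theta .
\]
So we may take $\lambda=c\omega^2$. This finishes the proof of Theorem~\ref{thm:fixed}.

\section{Lower Bounds for Tuned Rules} \label{sec:tuned}

A tuned rule may make $K(0)$ nearly singular, in which case \eqref{eq:schur} gives no uniform bound. It may also use very large coefficients. The next theorem allows both.

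\begin{theorem}\label{thm:tuned}
For each $q\ge1$ and $D\ge1$, there are $c>0$ and $N_0$ such that every exact rule with $q$ companions on a torus of side $N\ge N_0$ satisfies
\begin{enumerate}
\item[(a)] $\tau\ge cN$;
\item[(b)] $\tau\ge cN^{2D/(D+1)}$, if $q=1$;
\item[(c)] $\tau\ge cN^2$, if the rule is blind and $q\le2$.
\end{enumerate}
\end{theorem}

Throughout this section, $N$ is large and constants depend only on $q$ and $D$.

\subsection{A Bound on the Characteristic Polynomial}

\begin{lemma}\label{lem:bounded}
For an exact rule on the torus, the coefficients of the characteristic polynomial of $H(\theta)$ are trigonometric polynomials of degree at most $q+1$, whose own coefficients are at most $C$ in modulus.
\end{lemma}

\begin{proof}
Give $\calX$ the Euclidean norm $\|s\|_*^2=\sum_{t\ge0}\E\|s(t)\|^2$, where $s(0)=s$. Translations of the torus are isometries of this norm, and $\frac1n\sum_k\|W_ks\|_*^2\le\|s\|_*^2$. With $\Delta_k=I-W_k$, the last inequality reads
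\[
\sum_k\|\Delta_ks\|_*^2\le2\sum_k\langle s,\Delta_ks\rangle_* .
\]
Sum it over an orthonormal basis. The operators $\Delta_k$ are conjugate under translations and have rank at most $r=(q+1)(2D+1)$. Their Frobenius norms for this inner product therefore satisfy
\[
\|\Delta_k\|_F^2\le2\tr\Delta_k\le2\sqrt r\,\|\Delta_k\|_F ,
\]
so $\|\Delta_k\|_F\le2\sqrt r$.

Let $S_v$ be a translation and let $1\le l\le q+1$. It follows that $|\tr(S_v\Delta_{k_1}\cdots\Delta_{k_l})|\le r(2\sqrt r)^l$. Since $\Delta_ks^*=0$, this trace is the same on $\calX$ as on the whole space. The product vanishes unless consecutive indices are within distance two, which leaves at most $Cn$ sequences. Hence
\[
\Big|\frac1n\sum_{\theta\in\calF}e^{\ii\theta\cdot v}\tr H(\theta)^l\Big|=\frac1n\big|\tr(S_vH^l)\big|\le C .
\]
For $N>2l$, these sums include all coefficients of the trigonometric polynomial $\tr H(\theta)^l$. Newton's identities give the claim.
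\end{proof}

\subsection{Proof of Theorem~\ref{thm:tuned}(a)}

For $t>0$, let $\phi(\vartheta)=\tr\exp(-tH(\vartheta e_1))$. This function is entire and $2\pi$-periodic. By Lemma~\ref{lem:bounded}, the eigenvalues of $H(\vartheta e_1)$ have modulus at most some constant $C_0$ when $|\operatorname{Im}\vartheta|\le1$. The Fourier coefficients of $\phi$ therefore satisfy $|\phi_v|\le(q+1)e^{C_0t-|v|}$.

Put $N'=\lfloor N/4\rfloor$, $t=N'/(2C_0)$ and $\vartheta_j=2\pi j/N$. Define
\[
F(\vartheta)=\Big|\frac1{N'}\sum_{v=1}^{N'}e^{\ii v\vartheta}\Big|^2,\qquad
\Sigma=\sum_{j=0}^{N-1}e^{2\ii N'\vartheta_j}F(\vartheta_j)\phi(\vartheta_j).
\]
The coefficients of $e^{2\ii N'\vartheta}F(\vartheta)$ are nonnegative, sum to one, and have indices strictly between $N'$ and $3N'$. Thus $|\Sigma|\le N\sum_{|v|>N'}|\phi_v|\le1/2$ for large $N$.

On the other hand, $F(0)=1$ and $\sum_jF(\vartheta_j)=N/N'\le5$. The eigenvalue $0$ of $H(0)$ contributes $1$ to $\Sigma$, and every other eigenvalue has real part at least $\gamma$. So $|\Sigma-1|\le5(q+1)e^{-\gamma t}$. It follows that $e^{\gamma t}\le10(q+1)$, and hence $\gamma\le C/N$.

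\subsection{Proof of Theorem~\ref{thm:tuned}(b)}

For $q=1$, we have $\det H(\theta)=a(\theta)b(\theta)$, and neither factor vanishes identically. A product of nonzero trigonometric polynomials is nonzero. By compactness, $\|a\|_\infty\|b\|_\infty\le C\|ab\|_\infty$ for factors of degree at most one. By Lemma~\ref{lem:bounded}, we may therefore rescale $y$ so that both $a$ and $b$ have bounded coefficients.

Let $\mu_1,\mu_2$ be the eigenvalues of $H(\theta)$ at a nonzero frequency. Then
\[
2\gamma^2\le2\Re\mu_1\Re\mu_2=\Re(\mu_1\overline{\mu_2})+\Re(\mu_1\mu_2)\le|ab|+\Re(ab)\le\tfrac12\,|a+\overline b|^2 .
\]
The trigonometric polynomial $a+\overline b$ has bounded real coefficients and vanishes at zero. It equals $\ii U\theta+O(\|\theta\|^2)$ for a bounded real row vector $U$. Lemma~\ref{lem:dioph}(i) with $p=1$ gives $\gamma\le CN^{-2D/(D+1)}$.

\subsection{Proof of Theorem~\ref{thm:tuned}(c)}

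By Lemma~\ref{lem:bounded}, the coefficients of the characteristic polynomial of $H[\xi]$ are bounded on $[0,2]$. As polynomials in $\xi$, they therefore have bounded coefficients. If $q=1$, then $\gamma^2\le\det H[\xi_2]=ab\,\xi_2^2\le C\xi_2^2$, as required.

Now let $q=2$. The determinant alone only gives $\gamma\le C\xi_2^{2/3}$. We show that a rule which is fast at the lowest frequencies is unstable at an intermediate one. Let $f_1,f_2,f_3$ be the elementary symmetric functions of the eigenvalues $\mu_1,\mu_2,\mu_3$ of $H[\xi]$. Then $f_i$ is a real polynomial in $\xi$ of degree at most $i$. By \eqref{eq:blind}, $f_3=\xi^2\varphi(\xi)$ with $\varphi$ affine. At every nonzero eigenvalue of $L$, the $f_i$ are positive and
\begin{equation}\label{eq:routh}
f_3\ge\gamma^3,\qquad f_2\le3f_3/\gamma,\qquad f_1\le3f_3/\gamma^2,\qquad f_3<f_1f_2 .
\end{equation}
The first three inequalities follow from $|\mu_i|\ge\gamma$. The last is the Routh--Hurwitz criterion.

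The numbers $\zeta_j=\frac2D\sin^2(\pi j/N)$, for $1\le j\le N/2$, are eigenvalues of $L$. They increase from $\zeta_1=\xi_2$ to at least $1/D$, and consecutive ratios are at most $4$. Put
\[
\Lambda=\gamma/\xi_2,\qquad\varphi^*=\max_{j\le3}\varphi(\zeta_j).
\]
We must bound $\Lambda$, so we may assume that it exceeds a large constant. We have $\Lambda^3\xi_2\le\varphi^*\le C$ by \eqref{eq:routh}. Hence some $\zeta=\zeta_j$ satisfies
\[
\zeta_3\le\varphi^*/\Lambda\le\zeta\le4\varphi^*/\Lambda\le1/(2D).
\]

At $\zeta_1,\zeta_2,\zeta_3$, the inequalities \eqref{eq:routh} give $0<f_1\le C\varphi^*/\Lambda^2$ and $0<f_2\le C\varphi^*\xi_2/\Lambda$. The ratios $\zeta_j/\xi_2$ at these three points tend to $1,4,9$ as $N\to\infty$. Interpolation therefore gives
\[
|f_1(0)|\le C\varphi^*/\Lambda^2,\qquad|f_2(0)|\le C\varphi^*\xi_2/\Lambda,\qquad|f_2'(0)|\le C\varphi^*/\Lambda .
\]
The remaining coefficients of $f_1$ and $f_2$ are bounded, so $f_1(\zeta)\le C\zeta$ and $f_2(\zeta)\le C\zeta^2$.

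The affine function $\varphi$ equals $\varphi^*$ at a point no larger than $\zeta$, and it is positive at a point no smaller than $2\zeta$. Thus $\varphi(\zeta)\ge\varphi^*/2$, and $f_3(\zeta)\ge\Lambda\zeta^3/8$. The last inequality in \eqref{eq:routh} now gives $\Lambda\le C$. This finishes the proof of Theorem~\ref{thm:tuned}.

\section{Optimal Weights for One Companion Variable} \label{sec:one}

We now attain the bounds for $q=1$ with the updates \eqref{eq:wr}. The idea is to send estimates against the direction in which companions travel. A common drift then produces a damped wave.

\begin{theorem}\label{thm:one}
There are absolute constants $\alpha\in(0,1)$ and $C$ with the following property. On a connected undirected graph, let $B=[b_{j,k}]$ be doubly stochastic and positive exactly on the edges, with entries at most $3/4$. Let $\sigma$ be the smallest nonzero singular value of $M=I-B$. Then the updates \eqref{eq:wr} with
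\[
a_{j,k}=\alpha\,b_{k,j},\qquad d_j^{(k)}=b_{k,j},\qquad\epsilon=\alpha\sigma/2
\]
are exact, and $\tau\le C/\sigma$.
\end{theorem}

\begin{remark}
On a regular graph, $b_{j,k}=1/\delta$ gives one of the unbiased algorithms of~\cite{WR12}. It is blind and has $\tau\le C/\xi_2$, which matches Theorem~\ref{thm:tuned}(c). On the torus, take instead $b_{k+u,k}=(1+\frac12Uu)/\delta$, with $U$ from Lemma~\ref{lem:dioph}(ii) for $p=1$. Then $M$ acts at frequency $\theta$ by $\xi(\theta)+\frac\ii\delta U\sin\theta$. So $\tau\le CN^{2D/(D+1)}$, which matches Theorem~\ref{thm:tuned}(b).
\end{remark}

\subsection{The Mean Flow}

Put $z=x+y$. A broadcast by $k$ changes $z$ by $-y_kMe_k$, and changes $x$ by the vector $\eta_k$ with entries $b_{k,j}(\alpha(x_k-x_j)+\epsilon y_j)$. Thus \eqref{eq:invariants} holds with $\calX=\{s:z\perp\one\}$, and the mean flow is
\[
\dot x=-\alpha M^Tx+\epsilon y,\qquad\dot z=-My .
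\]
Note that $\epsilon\le\alpha$ and $\epsilon\le\sigma$. Write $\|x\|_M^2=x^TMx=\frac12\sum_{j,k}b_{j,k}(x_j-x_k)^2$. Since $\|B\|\le1$, the function $\psi(x)=(\|x\|^2-\|Bx\|^2)^{1/2}$ is a seminorm bounded by $\|x\|$. Expanding squares gives
\begin{equation}\label{eq:Mid}
\|Mx\|^2=2\|x\|_M^2-\psi(x)^2,\qquad\|M^Tx\|^2\le2\|x\|_M^2 .
\end{equation}

Along the mean flow, $V_0=\alpha\|z\|^2+\|y\|^2$ satisfies
\begin{equation}\label{eq:V0}
\dot V_0=-2(1+\alpha)\|y\|_M^2-2\epsilon\|y\|^2 .
\end{equation}
The vector $x+\epsilon M^+z$ has derivative $-\alpha M^Tx+\epsilon(I-\Pi)y$. On $\calX$ we have $\one^Tx=-\one^Ty$, so $x^T(I-\Pi)y\le0$ and
\[
\frac{d}{dt}\|x+\epsilon M^+z\|^2\le-2\alpha\|x\|_M^2-2\alpha\epsilon\,z^Tx\le-2\alpha\|x\|_M^2-\alpha\epsilon\|z\|^2+\alpha\epsilon\|y\|^2 .
\]
Define
\[
\Phi=V_0+\|x+\epsilon M^+z\|^2,\qquad Q=\|y\|^2+\alpha\|z\|^2+\frac\alpha\epsilon\|x\|_M^2 .
\]
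On $\calX$ we then have $\dot\Phi\le-\epsilon Q$, $\Phi\le9\|s\|^2$ and $Q\ge\alpha\|s\|^2/3$. In particular, the mean flow tends to zero there. Let $V(s)$ be the integral of $Q$ over $[0,\infty)$ along the mean flow started at $s$. It is a positive definite quadratic form on $\calX$, and
\begin{equation}\label{eq:V}
\dot V=-Q,\qquad V\le\Phi/\epsilon\le9\|s\|^2/\epsilon .
\end{equation}

\subsection{The Effect of One Broadcast}

The sender hands over its whole companion, so this part of a broadcast stays large however small $\alpha$ is. The next lemma shows that its cost is strictly less than the dissipation. Let $\pi_k$ be the state with $x=\epsilon e_k$ and $z=-Me_k$.

\begin{lemma}\label{lem:gain}
For small $\alpha$, we have $V(\pi_k)\le\frac{47}{48}+C\sqrt\alpha$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ be the mean flow started at $(-\frac1n\one,e_k)\in\calX$, and let $Z=X+Y$. Its derivative $(\dot X,\dot Y)$ is the mean flow started at $\pi_k$. Integrating $\frac d{dt}\frac12\|\dot X\|^2=-\alpha\|\dot X\|_M^2+\epsilon\dot X^T\dot Y$ gives
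\[
\frac\alpha\epsilon\int_0^\infty\|\dot X\|_M^2\,dt=\frac\epsilon2+\int_0^\infty\dot X^T\dot Y\,dt .
\]
Substituting this into the definition of $V$, we get
\begin{equation}\label{eq:Vpi}
V(\pi_k)=\frac\epsilon2+(1+\alpha)\int_0^\infty\|\dot Z\|^2dt-\int_0^\infty\dot Z^T\dot X\,dt .
\end{equation}

By \eqref{eq:V0}, $2\int\|Y\|_M^2\,dt\le1$. Applying \eqref{eq:V0} to the derivative gives $\|\dot Y\|^2\le V_0(\pi_k)\le4$ for small $\alpha$. Also $\psi(e_k)^2=1-\sum_jb_{j,k}^2\ge1/4$. Hence $\psi(Y(t))\ge\frac12-2t$, and \eqref{eq:Mid} yields
\[
\int_0^\infty\|\dot Z\|^2dt=\int_0^\infty\big(2\|Y\|_M^2-\psi(Y)^2\big)dt\le1-\int_0^{1/4}\big(\tfrac12-2t\big)^2dt=\frac{47}{48}.
\]
Finally, $\|\dot X\|^2\le4\alpha^2\|X\|_M^2+2\epsilon^2\|Y\|^2\le4\alpha\epsilon\,Q(X,Y)$. So $\int\|\dot X\|^2dt\le72\alpha$ by \eqref{eq:V}. Apply the Cauchy--Schwarz inequality to the last term of \eqref{eq:Vpi}.
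\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Write $W_ks-s=y_k\pi_k+\pi_k'$, where $\pi_k'$ has $z$-part zero and $x$-part $\eta_k-\epsilon y_ke_k$. When $z=0$ we have $\Phi=2\|x\|^2$, so
\[
\sum_kV(\pi_k')\le\frac2\epsilon\sum_k\|\eta_k-\epsilon y_ke_k\|^2\le\frac2\epsilon\big(4\alpha^2\|x\|_M^2+3\epsilon^2\|y\|^2\big)\le8\alpha Q .
\]
Since $\|y\|^2\le Q$, the triangle inequality and Lemma~\ref{lem:gain} give
\[
\sum_kV(W_ks-s)\le\Big(\sqrt{\tfrac{47}{48}+C\sqrt\alpha}+\sqrt{8\alpha}\Big)^2Q\le\tfrac{99}{100}\,Q
\]
for a sufficiently small absolute $\alpha$. By \eqref{eq:drift} and \eqref{eq:V}, $\calD V\le-Q/100\le-\alpha\epsilon V/2700$. Lemma~\ref{lem:lyap} gives the theorem.

\section{Acceleration with Three Companion Variables} \label{sec:three}

By Theorem~\ref{thm:tuned}(c), a second companion does not improve the order of a blind rule on the torus. A third one does. We use one momentum variable for the spreading of estimates and another for the spreading of $y$.

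\begin{theorem}\label{thm:three}
On a connected regular graph, let $\Gamma=\max\{1,\max_kL^+_{k,k}\}$. There is an exact blind rule with three companions, depending only on $\delta$, $\xi_2$ and $\Gamma$, with $\tau\le C\sqrt{\Gamma/\xi_2}$ for an absolute constant $C$.
\end{theorem}

\begin{remark}
On the torus, $L^+_{k,k}=\frac1n\sum_{\theta\ne0}1/\xi(\theta)$. This is $O(N)$ for $D=1$, $O(\log N)$ for $D=2$, and $O(1)$ for $D\ge3$. So $\tau=o(N^2)$ in every dimension, and Theorem~\ref{thm:tuned}(a) is attained for $D\ge3$.
\end{remark}

\begin{proof}
Put $\nu=\sqrt{\xi_2/\Gamma}$. We have $1/n\le\xi_2\Gamma\le2$, where the first inequality follows from $\tr L^+\ge1/\xi_2$. Hence $\nu^2\le\xi_2\le2\nu$.

The companions are $y$, $v$ and $v'$, and we write $z=x+y$. Let $\beta$ and $h$ be small absolute constants, chosen in that order, and put $f_k=y_k+\nu v'_k/(\beta\xi_2)$. When $k$ broadcasts, each neighbor $j$ sets
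\[
x_j\leftarrow x_j+\frac h\delta(x_k-x_j),\qquad v_j\leftarrow v_j+\frac{h\nu}{\delta\xi_2}(x_k-x_j),\qquad z_j\leftarrow z_j+\frac h\delta f_k .
\]
The sender sets
\begin{align*}
x_k&\leftarrow x_k+h\nu v_k,& v_k&\leftarrow v_k+h\nu(\beta v'_k-v_k),\\
z_k&\leftarrow z_k-hf_k,& v'_k&\leftarrow v'_k+h\nu(\beta y_k-v'_k).
\end{align*}
Then \eqref{eq:invariants} holds with $\calX=\{s:z\perp\one\}$. The two terms on the right of \eqref{eq:drift} scale as $h$ and $h^2$, so we estimate both with $h=1$.

\emph{Mean flow.} On $\calX$, replace $z$ by $x'=-\beta\xi_2L^+z$. The mean flow becomes
\begin{align*}
\dot x&=\nu v-Lx,&\dot v&=-\tfrac\nu{\xi_2}Lx-\nu v+\beta\nu v',\\
\dot x'&=\nu\Pi v'-Lx'-\beta\xi_2\Pi x,&\dot v'&=-\tfrac\nu{\xi_2}Lx'-\nu v'-\beta\nu x .
\end{align*}
Expand in an orthonormal eigenbasis of $L$. Consider a mode with eigenvalue $\xi>0$, and let $r=\xi_2/\xi\le1$. Without the terms containing $\beta$, both pairs $(x,v)$ and $(x',v')$ obey the scalar equations $\dot x=\nu v-\xi x$ and $\dot v=-\nu x/r-\nu v$. Define
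\[
E(x,v)=x^2+rv^2+\tfrac12(r-\nu)xv .
\]
Since $|r-\nu|\le\sqrt{2r}$, this form lies between $\frac12$ and $\frac32$ times $x^2+rv^2$. Using $\nu^2\le\xi_2=r\xi$, we find
\[
\dot E\le-\tfrac32(\xi x^2+\nu rv^2)-\tfrac12(\nu x^2+\nu^2v^2)+\tfrac12(\xi_2+\nu r+\nu\xi)|xv| .
\]
The three mixed terms satisfy
\[
\xi_2|xv|\le\xi x^2+\tfrac12\nu rv^2,\qquad\nu r|xv|\le\tfrac12\nu x^2+\tfrac12\nu rv^2,\qquad\nu\xi|xv|\le\xi x^2+\tfrac12\nu^2v^2 .
\]
Therefore
\[
\dot E\le-\tfrac14\big(\xi x^2+\nu^2v^2+\nu(x^2+rv^2)\big).
\]
The terms containing $\beta$ change the derivative of $E(x,v)+E(x',v')$ by at most $C\beta\nu(x^2+rv^2+x'^2+rv'^2)$. Fix $\beta\le1$ so small that they use at most half of the dissipation.

In the constant mode $x'=0$, and $(x,v,v')$ evolves by $\nu$ times a fixed matrix with characteristic polynomial $\lambda(\lambda+1)^2+\beta^2$. This matrix is stable by the Routh--Hurwitz criterion. So a fixed positive definite form $E_0$ on $\R^3$ satisfies $\dot E_0\le-c\nu E_0$.

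Let $V$ be the sum of these forms over all modes, and put $\|v\|_\circ^2=v^T(\xi_2L^++\frac1n\one\one^T)v$. We have shown that, with absolute constants,
\[
V\asymp\|x\|^2+\|x'\|^2+\|v\|_\circ^2+\|v'\|_\circ^2,\qquad\dot V\le-cQ,
\]
where
\[
Q=x^TLx+x'^TLx'+\nu^2(\|v\|^2+\|v'\|^2)+\nu V .
\]

\emph{Fluctuations.} The matrix defining $\|\cdot\|_\circ$ is positive definite with diagonal entries at most $2\xi_2\Gamma$. Hence $\|v\|_\circ^2\le2\xi_2\Gamma\|v\|_1^2$. Recall that $\xi_2\Gamma\le2$ and $\xi_2\Gamma\nu^2=\xi_2^2$. Summed over the sender $k$, the squared increments of $x,x'$ in $\|\cdot\|$ and of $v,v'$ in $\|\cdot\|_\circ$ are at most a constant times
\begin{align*}
x:&\quad x^TLx+\nu^2\|v\|^2,& v:&\quad x^TLx+\nu^2(\|v\|^2+\|v'\|^2),\\
x':&\quad\|\beta\xi_2y\|^2+\nu^2\|v'\|^2,& v':&\quad\|\beta\xi_2y\|^2+\nu^2\|v'\|^2 .
\end{align*}
For $x'$ we used that its increment is $\beta\xi_2f_k\Pi e_k$. Moreover, $\beta\xi_2y=-Lx'-\beta\xi_2x$, so $\|\beta\xi_2y\|^2\le4x'^TLx'+8\nu\|x\|^2\le CQ$. Thus $\sum_kV(W_ks-s)\le CQ$.

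Restoring $h$ gives $\calD V\le(-ch+Ch^2)Q$. For a small absolute $h$, this is at most $-c\nu V$. Lemma~\ref{lem:lyap} gives $\tau\le C/\nu$.
\end{proof}

\section{Conclusion and future work} \label{sec:conclusion}

Among exact blind rules with one or two companions, the orders $N^4$ and $N^2$ that follow from the analysis of Wu and Rabbat cannot be improved on tori. The first remains optimal for any number of companions, while the second is broken by a third companion. Knowing the direction of the sender improves both exponents. With fixed parameters, each companion up to the $D$th improves the exponent further.

Two cases remain open on the torus. We have not determined the optimum for tuned rules with two companions and a sense of direction when $D\ge2$. For $q\ge3$, our bounds for tuned rules differ by a factor $\sqrt{\log N}$ when $D=2$, and those for tuned blind rules differ by $\sqrt N$ when $D=1$.

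Our results concern scaling, and we have not optimized the small constants in the constructions. The lower bounds also rely on all nodes using the same rule. It would be interesting to know what replaces them on random geometric graphs, where nodes can use irregularities in their neighborhoods to take on different roles.

\end{document}
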